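\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\St}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PsP}{\mathsf{P}^{\#\mathsf{P}}}
\newcommand{\BPP}{\mathsf{BPP}}

\title{Near-Optimal Unbiased Value Estimation and its Computational Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"unew\"alder and Obermayer derived the minimum variance unbiased value
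estimator (MVU) of a Markov Reward Process, proved that it is the best unbiased
estimator for every convex loss, and asked for an efficient algorithm. We show
that its risk cannot even be approached efficiently. Fix any rational discount
$\gamma\in(0,1)$ and any loss $|x|^\beta$ with $\beta>1$, for instance the
squared error. Unless $\PsP=\BPP$, no randomized polynomial-time unbiased
estimator has risk within a polynomial factor of the risk of the MVU. This holds
for a known transition graph, known rewards in $\{-1,0,1\}$ and a single starting
state. Under the randomized Exponential Time Hypothesis, a stretched exponential
factor is excluded as well. Both conditions are sharp when all paths start in the
state to be evaluated. For $\gamma=1$ Monte Carlo estimation is known to be
optimal, and for $\beta=1$ we prove that it is within a polynomial factor of the
MVU.
\end{abstract}

\noindent\textbf{Keywords:} Unbiased Value Estimation $\cdot$ Rao--Blackwell
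Theorem $\cdot$ Statistical--Computational Gap $\cdot$ Counting Complexity

\section{Introduction}

A value estimator predicts the future reward of a Markov Reward Process (MRP)
from observed paths. It is judged by its error for a given number of paths and by
the time it needs. This paper is about a conflict between the two criteria inside
the class of unbiased estimators.

The closest earlier work is that of \citet{GO11}. Their main theorem identifies
the best unbiased estimator, the MVU, as the conditional expectation of the
first-visit Monte Carlo (MC) estimator given the transition counts. They show
that it equals least-squares temporal difference learning \citep[LSTD;][]{BB96}
for acyclic MRPs, and that it equals MC for undiscounted MRPs under their Full
Information Criterion. For discounted MRPs with cycles their formula is an
average over exponentially many samples, and they name the construction of an
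efficient algorithm as their leading open problem. A related optimality theorem
for regenerative simulation is due to \citet{CGN99}.

Later analyses have concentrated on LSTD. \citet{PW19} give instance-dependent
error bounds, \citet{CR23} determine its asymptotic advantage over MC, and
\citet{CW24} show that for rare events the advantage can be exponential in the
number of states. Since LSTD is in general biased in the discounted cyclic case,
these results do not say which risk an efficient unbiased estimator can have.
Computational lower bounds from worst-case assumptions are known for other
statistical problems, such as sparse regression \citep{ZWJ14} and PAC learning
\citep{BKST25}. \citet{M15} shows that estimation can become intractable when the
data are replaced by a sufficient statistic. The obstacle found here is of
another kind: the estimator keeps the full sample, and resampling given the
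sufficient statistic is easy.

The difficulty of evaluating the MVU exactly would not by itself settle the
statistical question. A fast estimator might differ from the MVU on every sample,
and differ grossly on the few samples that are hard, while having almost the same
risk. We therefore ask whether \emph{any} efficient unbiased estimator comes
within a polynomial factor of the optimal risk. Our main result,
Theorem~\ref{th:main}, is that such an estimator would solve all problems in
$\#\mathsf{P}$, for every rational discount $\gamma\in(0,1)$ and every loss
$|x|^\beta$ with $\beta>1$. Theorem~\ref{th:mc} shows that the answer changes at
$\beta=1$. Together they decide the question for all power losses and all
rational discounts (Corollary~\ref{cor:dich}).

The proof builds an MRP in which the hard samples carry a constant fraction of
the $\beta$th moment of the MVU, and in which these samples can be generated
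without solving the encoded problem. We use the classical description of paths
with given counts \citep{AB51,W55}, the corresponding sampler \citep{KMUW96}, and
a standard encoding of circuits by one-in-three constraints
\citep[cf.][]{S78}. The idea that connectivity after the removal of arcs can
encode satisfiability is familiar from \citet{BY12}.

The results are collected in Section~\ref{sec:table}. Appendix~\ref{app:notation}
lists the notation and Appendix~\ref{app:proofs} contains the proofs.

\section{Estimation in Markov Reward Processes}

\subsection{The Model}

An MRP has a finite set $\St$ of non-terminal states, a terminal state $\dagger$
and a set of directed edges. An edge $e=(i,j)$ has a probability $p_e=p_{ij}>0$
and a deterministic rational reward $R_e=R_{ij}$. All paths start in one state
$s$. Every state can be reached from $s$ and can reach $\dagger$. The discount
$\gamma\in(0,1]$ is a fixed rational number. The \emph{return} of a path with
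edges $e_0,e_1,\dots$ is $\sum_t\gamma^tR_{e_t}$. Its expectation from state $i$
is the value $V_i$, with $V_\dagger=0$, and we estimate $V=V_s$. With
$\mathbf P=(p_{ij})_{i,j\in\St}$ we measure the size of the MRP by
\[
D=\operatorname{tr}(\mathbf I-\mathbf P)^{-1}\ \ge\ |\St| .
\]
Thus each state is counted with the expected number of visits that a path started
there pays to it.

A \emph{sample} is an ordered tuple of $n$ paths from $s$ to $\dagger$. Under
$\Prob$ they are independent runs of the MRP. We write $N=(N_e)$ for the vector
of edge counts and $W(N)$ for the number of samples with these counts. Each such
sample has probability $p^N=\prod_ep_e^{N_e}$. Given $N$, the sample is therefore
uniformly distributed.

\subsection{Estimators, Risk and Running Time}

An \emph{estimator} $T$ is a randomized algorithm that reads the graph, the
rewards and a sample, and returns a rational number. It is \emph{unbiased} if
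$\E[T]=V$ for all transition probabilities on the graph. It is \emph{efficient}
if, on every input, its expected running time over its own coin flips is
polynomial in the input length. For $\beta\ge1$ its \emph{risk} is
$\E|T-V|^\beta$, which for $\beta=2$ is the mean squared error. We write
$\|X\|_\beta=(\E|X|^\beta)^{1/\beta}$.

\subsection{Monte Carlo Estimation and the MVU}

Let $Y$ be the return of the first path. The first-visit MC estimator $\bar V$ is
the average return of the $n$ paths, and the MVU is
\[
U=\E[\bar V\mid N]=\E[Y\mid N].
\]
By the theorem of \citet{GO11}, no unbiased estimator has a smaller risk than
$U$. We call $T$ \emph{near-optimal} for the exponent $\beta$ if there is a
polynomial $C$ such that, for every MRP and every $n$,
\begin{equation}\label{eq:near}
\E|T-V|^\beta\ \le\ C(n+D)\cdot\E|U-V|^\beta .
\end{equation}

\section{Efficient Estimators and the MVU: Theory}

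We first record two facts about transition counts. We then state the lower bound
and describe the MRP behind it. Finally we turn to upper bounds for MC.

\subsection{Samples with Given Counts}

We also need tuples of paths with other prescribed starting states. A vector $N$
of nonnegative integers is \emph{balanced} for these starts if, at every
$v\in\St$, the number $K_v$ of exits equals the number of entries plus the number
of starts in $v$. Again $W(N)$ denotes the number of tuples with counts $N$.

An \emph{exit forest} lets each state $v$ with $K_v>0$ point along one outgoing
edge $e$ with $N_e>0$, in such a way that no cycle arises. Its \emph{weight} is
the product over the chosen edges of
\[
\nu_e=\frac{N_e\,(K_v-1)!}{\prod_{e'\text{ leaving }v}N_{e'}!}.
\]
The positive integer $\nu_e$ counts the orderings of the exits from $v$ that end
with $e$. If only one edge out of $v$ is used, its weight is $1$. If two are
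used, with counts $1$ and $k$, their weights are $1$ and $k$.

\begin{lemma}[\citealp{AB51,W55,KMUW96}]\label{lem:best}
Let $N$ be balanced. Read the paths of a tuple one after another and list the
exits from each state. This is a bijection from the tuples with counts $N$ to the
families of lists with counts $N$ whose last entries form an exit forest. Hence
$W(N)$ is the total weight of the exit forests. If $W(N)>0$, a uniform tuple with
counts $N$ can be drawn in expected time polynomial in $|\St|+\sum_eN_e$.
\end{lemma}

The second fact is a local form of the completeness of $N$ used by \citet{GO11}.

\begin{lemma}\label{lem:complete}
If $T$ is unbiased for all transition probabilities on a given graph in a
neighbourhood of some $p$, then $\E[T\mid N]=U$ for every possible $N$.
\end{lemma}

\subsection{The Lower Bound}

\begin{theorem}\label{th:main}
Fix a rational $\gamma\in(0,1)$ and a real $\beta>1$.
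\begin{enumerate}
\item[(a)] If an efficient unbiased estimator is near-optimal for $\beta$, then
$\PsP=\BPP$.
\item[(b)] Under the randomized Exponential Time Hypothesis there is a $c>0$ such
that no unbiased estimator with expected running time $O(2^{I^c})$ on inputs of
length $I$ satisfies \eqref{eq:near} with a factor $O(2^{(n+D)^c})$.
\end{enumerate}
Both statements remain true if one considers only instances with rewards in
$\{-1,0,1\}$, no edge into $s$, $n\le|\St|$ and $D\le2|\St|$. They also remain
true if the estimator receives transition probabilities $p$ as an extra input,
has to be unbiased only in a neighbourhood of $p$, and has to satisfy the risk
bound only at $p$.
\end{theorem}

The conclusion of (a) would place $\mathsf{NP}$, and the whole polynomial
hierarchy, inside $\BPP$ \citep[see][]{AB09}. The hypothesis in (b), the
randomized form of that of \citet{IP01}, says that for some $\delta>0$ no
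bounded-error algorithm solves 3-SAT with $v$ variables in time
$O(2^{\delta v})$. Some complexity assumption is unavoidable: $U$ is an average
of easily computed numbers over samples of a given length, so it can be evaluated
with a $\#\mathsf P$ oracle. Note also that the Full Information Criterion holds
at $s$ in all the hard instances.

The \emph{gap} of a Boolean circuit is the number of inputs it accepts minus the
number it rejects. The theorem follows from the next statement.

\begin{proposition}\label{prop:key}
Fix $\gamma$ and $\beta$ as in Theorem~\ref{th:main}. From a circuit with gap
$\Delta\ne0$ one can compute in polynomial time an MRP and a sample size $n$ that
obey the restrictions of the theorem, together with an expected polynomial-time
sampler for a law $\Q$ on samples, such that the following holds. Under $\Q$ no
edge is used twice, and the sample is uniform given $N$. Moreover, for some
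$\theta>0$,
\begin{equation}\label{eq:key}
\Q\le\theta^\beta\,\Prob
\qquad\text{and}\qquad
\sgn(\Delta)\,\E_\Q[U]\ \ge\ \frac{\theta}{12}\,\|U\|_\beta\ >\ 0 .
\end{equation}
\end{proposition}

By Lemma~\ref{lem:complete}, an unbiased estimator has the same mean as $U$ under
$\Q$. By \eqref{eq:key}, a small risk under $\Prob$ keeps its fluctuations under
$\Q$ comparable to that mean. Running it repeatedly on artificial samples from
$\Q$ then reveals the sign of $\Delta$.

\subsection{The Hard MRP}\label{sec:construction}

\paragraph{Constraints.}
Write the circuit with NOR gates and introduce a Boolean variable for every input
and every gate. For a gate $z=\mathrm{NOR}(x,x')$ add three variables $f,f',f''$
and the constraints
\[
\{x,z,f\},\qquad\{x',z,f'\},\qquad\{f,f',f''\},
\]
each demanding that exactly one of its three variables equals $1$. If $x=x'=0$
they force $(z,f,f',f'')=(1,0,0,1)$. If $x=1$ they force $(0,0,1-x',x')$, and the
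case $x'=1$ is symmetric. So the \emph{solutions} $y\in\{0,1\}^m$ of all
constraints correspond one-to-one to the inputs of the circuit. Let $y_m$ be the
output. Then
\begin{equation}\label{eq:gap}
\Delta=\sum_{y\text{ solution}}(2y_m-1).
\end{equation}
Let $\mu$ be the maximum of $m$, the number of constraints, and a large integer
constant depending on $\gamma$ and $\beta$. Put
\[
h=2\mu,\quad q=\lceil\ln^2\mu\rceil,\quad d=\mu^3,\quad r=\mu^7,\quad
\rho=\mu^{21},\quad \epsilon=2^{-\rho},\quad L=\mu^{56}.
\]
Each constraint receives $h$ \emph{groups} of $d$ \emph{loops}. There are
$\Gamma\le2\mu^2$ groups and $\Lambda=\Gamma d$ loops, numbered
$1,\dots,\Lambda$. We first define a \emph{core} graph, which has \emph{track},
\emph{slow} and \emph{rare} edges.

\paragraph{Tracks.}
Variable $a$ has two states $\vin_a$ and $\vout_a$, joined by two internally
disjoint paths of track edges, the tracks $(a,0)$ and $(a,1)$. The interior of a
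track reads
\[
\text{chain }0,\ \text{site }1,\ \text{chain }1,\ \dots,\
\text{site }\Lambda,\ \text{chain }\Lambda .
\]
A \emph{site} is one state and a \emph{chain} is a path $v_1\to\dots\to v_r$. The
index of a site or chain is its \emph{level}. There are $\chi=2m(\Lambda+1)$
chains.

\paragraph{Links.}
A \emph{link} $(u,v)$ has $2\rho$ new states, forming the \emph{strands}
$\alpha_1,\dots,\alpha_\rho$ and $\alpha'_1,\dots,\alpha'_\rho$, and the slow
edges
\[
u\to\alpha_\rho\to\dots\to\alpha_1\to\dagger,
\qquad
s\to\alpha'_\rho\to\dots\to\alpha'_1\to v .
\]
Each chain gets the links $(s,v_r),(v_r,v_{r-1}),\dots,(v_2,v_1),(v_1,\dagger)$.
Each variable gets the links $(s,\vin_a)$ and $(\vout_a,\dagger)$, and variable
$m$ gets a second link $(\vout_m,\dagger)$. This gives $w=\chi(r+1)+2m+1$ links.
We set $n=w+\chi+m+1$. Exactly $n-1$ slow edges leave $s$, and exactly $n$ slow
edges enter $\dagger$.

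\paragraph{Loops.}
Each group has a \emph{grid} of new states $z_{k,i}$, with rows $1\le k\le q$ and
columns $1\le i\le d$. Suppose that loop $l$ is the $i$th loop of the group. Let
$u_1,u_2,u_3$ be the level-$l$ sites on the tracks $(a,1)$ of the three variables
in the group's constraint. The loop is the cycle of slow edges
\[
u_1\to u_2\to u_3\to z_{q,i}\to z_{q-1,i}\to\dots\to z_{1,i}\to u_1 .
\]
Different loops share no state. The states on the $d$ loops of a group form its
\emph{block}.

\paragraph{Spine.}
The \emph{spine} is a path of rare edges from $s$ to $\vin_1$. It runs through
all links and grids, one after another, and each grid is followed directly by a
link. It passes a link in the order
$\alpha_1,\dots,\alpha_\rho,\alpha'_1,\dots,\alpha'_\rho$ and a grid in the order
$z_{1,1},\dots,z_{1,d},z_{2,1},\dots,z_{q,d}$. There are also rare edges
$\vout_a\to\vin_{a+1}$ for $a<m$.

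\paragraph{Probabilities, rewards and delays.}
Every non-terminal state has at most one rare exit and at least one other exit. A
rare edge has probability $\epsilon$, and the other exits of a state share the
remaining probability equally. The last edge of track $(m,0)$ has reward $+1$,
the last edge of track $(m,1)$ has reward $-1$, and all other rewards are $0$.

The MRP is obtained from the core by inserting states with a single exit into
some edges. Every slow edge becomes a path of length $L$. Fix an integer $\ell_0$
with $\kappa:=\gamma^{\ell_0}\le1/8$. Into the first edge of track $(a,0)$ we
insert $\ell_0h$ states for each constraint that contains $a$.

\paragraph{Interpretation.}
The following outline is informal. For $y\in\{0,1\}^m$ let $\pi_y$ be the path
from $s$ to $\vout_m$ that uses all rare edges and the tracks $(a,1-y_a)$.
Because of the discount, only the paths $\pi_y$ earn a noticeable return. So $U$
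is essentially a signed sum of the conditional probabilities that the first path
begins with $\pi_y$. For $\beta>1$, the $\beta$th moment of such a probability
penalizes counts that allow many other explanations.

The construction exploits one effect repeatedly. A line of $r$ states, each with
one exit to the left and $k$ exits to the right, has exit forests of total weight
$1+k+\dots+k^r$. This is small for $k=1$ and exponential for $k\ge2$. The penalty
therefore forces every strand and every track to be used once, and allows only
one loop per group. The $d$ choices for that loop make its presence favourable. A
loop has to belong to a path other than $\pi_y$, so it tests that its constraint
has a true variable. The delays penalize a second true variable. Since both
tracks of each variable occur in the counts, the counts do not show $y$.

\subsection{Monte Carlo Estimation}

Let $\bar V_k$ be the average of the MC estimates on $k$ independent uniform
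samples with the observed counts. It is unbiased, and Lemma~\ref{lem:best}
computes it in $k$ times polynomial expected time.

\begin{theorem}\label{th:mc}
For every MRP, every $\gamma\in(0,1]$ and every $n$:
\begin{enumerate}
\item[(a)] $\E|\bar V-V|\le(n+31)D^2\,\E|U-V|$.
\item[(b)] $\Var[\bar V]\le\gamma^{-D}\Var[U]$ and
$\Var[\bar V_k]\le(1+\gamma^{-D}/k)\Var[U]$.
\end{enumerate}
\end{theorem}

Part (a) shows that $\beta>1$ is needed in Theorem~\ref{th:main}. Part (b) is an
application of the Cram\'er--Rao argument, with variance expressions of the type
studied by \citet{CR23}. It shows that for the squared error the excluded factor
in Theorem~\ref{th:main}(b) cannot be raised beyond an exponential in $D$.

\subsection{Summary of Results}\label{sec:table}

For $\gamma=1$ the estimator $\bar V=\sum_eN_eR_e/n$ is a function of $N$, so it
equals $U$. With Theorems~\ref{th:main}(a) and \ref{th:mc}(a) this gives a
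dichotomy.

\begin{corollary}\label{cor:dich}
Assume $\PsP\ne\BPP$. Fix a rational $\gamma\in(0,1]$ and a real $\beta\ge1$. An
efficient, unbiased, near-optimal estimator exists if and only if $\gamma=1$ or
$\beta=1$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
MRPs & Loss & Risk relative to the MVU & Source\\
\hline
acyclic & convex & $1$, by LSTD & (1)\\
$\gamma=1$ & convex & $1$, by MC & (1)\\
general & $\beta=1$ & at most $(n+31)D^2$, by MC & (2)\\
general & $\beta=2$ & at most $\gamma^{-D}$, by MC & (2)\\
general, $\gamma<1$ & $\beta>1$ & no polynomial factor, unless $\PsP=\BPP$ & (3)\\
\hline
\end{tabular}
\caption{What efficient unbiased estimators achieve. (1) \citet{GO11}.
(2) Theorem~\ref{th:mc}. (3) Theorem~\ref{th:main}.}
\end{table}

\section{Summary}

The optimality theorem for the MVU has an efficient counterpart for undiscounted
MRPs with a common start and for acyclic MRPs. It has an approximate counterpart
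for the absolute error. For discounted cyclic MRPs and every higher power loss,
reaching the optimal unbiased risk up to a polynomial factor is as hard as
counting.

\subsection{Discussion}

The lower bound is a worst-case statement. The hard MRPs have exponentially small
transition probabilities, and their risk is governed by rare samples. An
efficient estimator must be fast on those samples too. We do not know whether the
bound survives if the running time is averaged over the sample, or if all
transition probabilities are at least inverse polynomial.

Unbiasedness enters through Lemma~\ref{lem:complete}, and it remains open whether
an efficient biased estimator can satisfy \eqref{eq:near} for all MRPs. Finally,
the exponents in the construction are far from optimized. It would be interesting
to know whether every $c<1$ is possible in the factor $2^{(n+D)^c}$.

\appendix

\section{Notation}\label{app:notation}

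\begin{tabular}{ll}
\hline
$Y$, $\bar V$, $U$ & Return of the first path, MC estimator, MVU.\\
$N$, $K_v$, $W(N)$ & Edge counts, exits from $v$, number of tuples with counts $N$.\\
$m$, $\mu$, $\Delta$ & Number of variables, size parameter, gap.\\
$h$, $d$, $q$ & Groups per constraint, loops per group, rows per grid.\\
$r$, $\rho$, $L$ & Length of a chain, of a strand, of a subdivided slow edge.\\
$\Gamma$, $\Lambda$, $\chi$, $w$ & Numbers of groups, loops, chains and links.\\
$\pi_y$, $g_y$ & Path for the assignment $y$ and its conditional probability.\\
$\Reg$, $N_c$ & The set of regular count vectors and its elements.\\
\hline
\end{tabular}

\section{Proofs}\label{app:proofs}

\subsection{Transition Counts}

\begin{proof}[Proof of Lemma~\ref{lem:best}]
The lists determine the tuple. If the last exit from $v$ leads to
$v'\ne\dagger$, then the last exit from $v'$ comes later, so the last entries
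contain no cycle.

Conversely, take lists whose last entries form an exit forest. Run the paths in
order, always using the first unused entry of the current list. By balance no
path gets stuck, and after all paths have ended, all entries leading to $\dagger$
are used. Suppose that the list of $v$ is not exhausted. Then its last entry
$v\to v'$ is unused, so $v'\ne\dagger$, and by balance the list of $v'$ is not
exhausted either. Repeating the argument gives a cycle of last entries, a
contradiction. This proves the bijection and the formula.

At each state $\nu_e$ is proportional to $N_e$. An exit forest is a spanning tree
of the visited states directed towards $\dagger$. One can be drawn with
probability proportional to its weight edge by edge, because by the matrix-tree
theorem the conditional probabilities are ratios of integer determinants. The
other entries of each list are then shuffled uniformly.
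\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
The function $\psi(N)=\E[T\mid N]-U(N)$ does not depend on the transition
probabilities. Let $x$ be positive edge weights near $p$, not necessarily
normalized. Let $H_v$ be the total $x$-weight of the paths from $v$ to $\dagger$,
with $H_\dagger=1$. Since $\mathbf P$ has spectral radius below one, $H_v$ is
finite and continuous near $x=p$, where it equals $1$. So
$p'_{uv}=x_{uv}H_v/H_u$ are transition probabilities near $p$, and
$(p')^N=x^N/H_s^n$. Unbiasedness at $p'$ shows that the power series
$\sum_N\psi(N)W(N)x^N$ converges absolutely and vanishes on an open set of
positive $x$. All its coefficients are therefore zero.
\end{proof}

\subsection{The Hard MRP: Preliminaries}\label{app:prelim}

Sections~\ref{app:prelim}--\ref{app:key} prove Proposition~\ref{prop:key}.
Asymptotic notation refers to $\mu\to\infty$, with constants depending only on
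$\gamma$ and $\beta$. We have
\[
\Lambda=O(\mu^5),\qquad\chi=O(\mu^6),\qquad w,n=O(\mu^{13}),
\]
and the core has $\sigma=O(\mu^{34})$ states and $O(\sigma)$ edges. Hence the MRP
can be built in polynomial time, and $n\le|\St|$. Paths and counts in the MRP
correspond one-to-one to those in the core, with the same probabilities. We count
in the core.

\paragraph{The graph without rare edges.}
Its only cycles are the loops. Indeed, in this graph a strand either leads only
to $\dagger$ or is entered only from $s$. Track edges move forward along the
tracks, and a loop joins sites of one level.

If $\epsilon$ is replaced by $0$, the return probability of every state is
therefore at most $1/8$. From any start, a path then makes at most $2\sigma$
visits to core states in expectation. We can simulate the true process up to its
first rare edge by running this process and tossing an $\epsilon$-coin at each
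visit to a state with a rare exit. So, from any start,
\begin{equation}\label{eq:rare}
\Prob[\text{the path uses a rare edge}]\le2\sigma\epsilon .
\end{equation}
In the MRP every return probability is at most $1/8+2\sigma\epsilon\le1/2$. Thus
$D\le2|\St|$.

\paragraph{Decomposition of the MVU.}
For an assignment $y$ and a group, let $j\in\{0,1,2,3\}$ be the number of
variables of its constraint with $y_a=1$. Put $J(y)=\sum_{\text{groups}}(j-1)$,
so that $J(y)\ge-\Gamma$, and $J(y)=0$ for solutions. The path $\pi_y$ uses track
$(a,0)$ exactly when $y_a=1$. Its length in the MRP is therefore
$\ell+\ell_0J(y)$, where $\ell=O(\mu^{34})$ does not depend on $y$. Its last edge
has reward $2y_m-1$.

A path from $s$ that collects a nonzero reward before taking a slow edge begins
with some $\pi_y$, and the edge after $\pi_y$ is slow. Rewards that come after a
slow edge contribute at most $\gamma^L/(1-\gamma)$ in absolute value. Hence
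\begin{equation}\label{eq:decomp}
\gamma^{1-\ell}U=\sum_{y\in\{0,1\}^m}(2y_m-1)\,\kappa^{J(y)}g_y+\zeta,
\qquad|\zeta|\le e^{-\Omega(\mu^{56})},
\end{equation}
where
\[
g_y(N)=\Prob[\text{the first path begins with }\pi_y\mid N]
=\frac{W(N-\pi_y)}{W(N)}.
\]
Here $\pi_y$ is identified with its count vector, and $W(N-\pi_y)$ counts tuples
with the starts $(\vout_m,s,\dots,s)$. It is $0$ if $N-\pi_y$ has a negative
entry. For every set $\mathcal A$ of possible count vectors,
\begin{equation}\label{eq:moment}
\|g_y\ind_{\mathcal A}\|_\beta^\beta
=\sum_{N\in\mathcal A}p^N\,\frac{W(N-\pi_y)^\beta}{W(N)^{\beta-1}} .
\end{equation}

\paragraph{Regular and good counts.}
Let $N_0$ give count $0$ to the edges of loops and count $1$ to all other edges.
It is balanced for $n$ starts in $s$: each site and each grid state has one entry
and one exit, and every other core state apart from $s$ and $\dagger$ has two of
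each. For $c\in\mathbb Z_{\ge0}^\Lambda$ let $N_c$ be $N_0$ plus $c_l$ traversals
of loop $l$, for each $l$. These vectors are \emph{regular}, and $\Reg$ denotes
their set. We call $N_c$ \emph{good} if the entries of $c$ sum to $1$ within each
group. There are $d^\Gamma$ good vectors. Writing $|c|$ for the sum of the
entries,
\[
p^{N_c}=p^{N_0}\lambda^{|c|},\qquad\lambda=(1-\epsilon)^q/8\in[1/16,1/8].
\]
We use the constants
\begin{gather*}
W_0=n!\,4^m(\rho-1)^{2w}(r-1)^\chi,\qquad
W_1=W_0(8q+7)^\Gamma,\qquad
A=2\,(n-1)!\,2^{rm(\Lambda+1)},\\
\Xi=\frac{p^{N_0}A^\beta}{W_0^{\beta-1}},\qquad
b=\frac{d\lambda}{(8q+7)^{\beta-1}},\qquad
M=\Xi\,b^\Gamma .
\end{gather*}
We have $b=\mu^{3-o(1)}$, so $\Gamma/b\to0$, and $\ln W_0=O(\mu^{13}\ln\mu)$.
Every edge has probability at least $\epsilon$. Therefore
\begin{equation}\label{eq:Mlower}
M\ge\Xi\ge e^{-O(\mu^{55})}.
\end{equation}

\subsection{Regular Counts}

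At a state of a strand or grid, \emph{forward} means along the spine and
\emph{backward} means along the slow edge. At a chain state, forward means along
the track and backward means into its link. In an exit forest, a strand or chain
is \emph{split} if a nonempty proper initial segment of it, in the order of the
indices, points backward and the rest points forward. A link is split if both of
its strands are. A split link $(u,v)$ has three properties:
\begin{itemize}
\item its first state $\alpha_1$ points to $\dagger$;
\item the edge from $u$ into the link leads to $v$, through $\alpha_\rho$ and
$\alpha'_1$;
\item each of its states leads to $\dagger$, to $v$, or to the state that follows
the link on the spine.
\end{itemize}

For a group with loop counts $c\in\mathbb Z_{\ge0}^d$, let $\Phi(c)$ be the total
weight, in a regular vector, of the choices of exits on its block that have no
cycle inside the block. Put $\Pi(c)=\prod_i(1+c_i)$.

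\begin{lemma}\label{lem:phi}
We have $\Phi(0)=1$. If $|c|=1$ then $\Phi(c)=8q+7$. If $|c|\ge2$ then
$\Phi(c)\ge\Pi(c)^{q/3}$.
\end{lemma}

\begin{proof}
On loop $i$ a loop edge has weight $c_i$, and a track or spine edge has weight
$1$. For $c=0$ there is only one choice.

Suppose that only loop $i$ is present, with count $1$. Going forward from
$z_{k,i}$ leads to $z_{k+1,i}$, or out of the block if $k=q$. To avoid a cycle
within the grid, the states of column $i$ that point backward must form an
initial segment. This leaves $q+1$ patterns. The three sites have $8$ patterns.
Of the combinations, only the one that closes the whole loop has a cycle. So
$\Phi(c)=8(q+1)-1$.

For $|c|\ge2$ let $i^*$ be the largest index with $c_{i^*}>0$. Let all sites
point along their tracks, let column $i^*$ point backward, and choose freely in
the columns $i<i^*$. In the columns up to $i^*$, a step increases the column
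within the same row, decreases the row, or leaves the grid. It never enters a
later column. The later columns point forward. So there is no cycle, and
\[
\Phi(c)\ge c_{i^*}^{\,q}\prod_{i<i^*}(1+c_i)^q\ge(\Pi(c)/2)^q .
\]
Finally $\Pi(c)\ge3$, which gives $\Pi(c)/2\ge\Pi(c)^{1/3}$.
\end{proof}

\begin{lemma}\label{lem:W}
Every regular vector satisfies $W(N_c)\ge W_0\prod_{\mathrm{groups}}\Phi$, where
$\Phi$ is evaluated at the loop counts of the group. Every good vector satisfies
$W_1\le W(N_c)\le2W_1$.
\end{lemma}

\begin{proof}
The state $s$ lies on no cycle and contributes the factor $n!$. Outside $s$ and
the blocks, all weights are $1$.

For the lower bound let all links and chains be split. Choose arbitrarily at the
$2m$ states $\vin_a,\vout_a$, and make a choice without internal cycle on each
block. The total weight of these choices is $W_0\prod\Phi$. We check in turn that
all states lead to $\dagger$.
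\begin{enumerate}
\item The first state of each link does. So does the first state of each chain,
through the link $(v_1,\dagger)$.
\item From a state $\vin_a$, from a site outside the blocks, and on leaving a
block, one arrives at one of these first states.
\item A state $\vout_a$ leads to $\dagger$ or to $\vin_{a+1}$.
\item A chain state leads to the first state of its chain, to a site, or to a
state $\vout_a$.
\item A state of a link leads to $\dagger$ or to a state already treated.
\end{enumerate}
So all these choices are exit forests.

For the upper bound consider any exit forest of a good vector. In each strand the
states that point backward form an initial segment, since otherwise there is a
cycle of length two. A link thus has $(\rho-1)^2$ split patterns and at most
$4\rho$ others. If the link $(v_{i+1},v_i)$ is split, it cannot happen that $v_i$
points forward and $v_{i+1}$ backward. Cut the chains at the links that are not
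split. Each piece has at most $r+1$ patterns, and each such link adds at most one
piece. Summing over the set of links that are not split gives
\[
W(N_c)\le n!\,4^m(8q+7)^\Gamma(r+1)^\chi\bigl[(\rho-1)^2+4\rho(r+1)\bigr]^w .
\]
The ratio of this bound to $W_1$ is $\exp(O(\chi/r+wr/\rho))=\exp(O(1/\mu))\le2$.
\end{proof}

Define $g(N)=A/W(N)$ for $N\in\Reg$, and $g(N)=0$ otherwise.

\begin{lemma}\label{lem:regular}
If $y$ is a solution, then $g_y\ind_\Reg=g$ and $\|g\|_\beta^\beta\le2M$. If $y$
is not a solution, then
$\|\kappa^{J(y)}g_y\ind_\Reg\|_\beta^\beta\le2\cdot2^{-\beta h}M$.
\end{lemma}

\begin{proof}
The vector $N_c-\pi_y$ uses no rare edge, so its only cycles are loops. It uses
the tracks $(a,y_a)$ once and the other tracks not at all. In
Lemma~\ref{lem:best} the state $s$ contributes $(n-1)!$. The state $\vout_m$ and
each of the $rm(\Lambda+1)$ chain states on used tracks contribute $2$. The
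product of these factors is $A$.

A loop has $j$ sites on used tracks. If its count is $k\ge1$, the choices on it
have total weight $(1+k)^j$, and the choice that closes the loop has weight
$k^j$. All remaining states have at most one used exit. With $\omega_j(0)=1$ and
$\omega_j(k)=(1+k)^j-k^j$ for $k\ge1$, we obtain
\[
W(N_c-\pi_y)=A\prod_{l=1}^\Lambda\omega_j(c_l),
\]
where $j$ belongs to the group of loop $l$. As $\omega_1\equiv1$, a solution
satisfies $g_y\ind_\Reg=g$.

By \eqref{eq:moment} and Lemma~\ref{lem:W},
\[
\|\kappa^{J(y)}g_y\ind_\Reg\|_\beta^\beta
\le\Xi\prod_{\text{groups}}\kappa^{\beta(j-1)}Z_j,
\qquad
Z_j=\sum_{c\in\mathbb Z_{\ge0}^d}
\frac{\lambda^{|c|}\prod_i\omega_j(c_i)^\beta}{\Phi(c)^{\beta-1}} .
\]
The terms with $|c|\le1$ sum to $1+(2^j-1)^\beta b$. Put
$x=(\beta-1)q/3-3\beta$. Since $\omega_j(k)\le(1+k)^3$, Lemma~\ref{lem:phi}
bounds the remaining terms by
\[
\sum_{c\ne0}\Pi(c)^{-x}=\Bigl(\sum_{k\ge1}k^{-x}\Bigr)^d-1
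\le\exp(3d\,2^{-x})-1\le1,
\]
because $x=\Omega(\ln^2\mu)$ and $d=\mu^3$. Hence $Z_j\le2+(2^j-1)^\beta b$.

The factor of a group with $j=1$ is thus at most $b+2$. For $j=0,2,3$ it is at
most
\[
2\kappa^{-\beta},\qquad2+(3/8)^\beta b,\qquad2+(7/64)^\beta b,
\]
respectively, and each of these is at most $2^{-\beta}b$ for large $\mu$. If $y$
is not a solution, at least $h$ groups have $j\ne1$. Both bounds now follow from
$(1+2/b)^\Gamma\le2$.
\end{proof}

\subsection{Irregular Counts}

\begin{lemma}\label{lem:irregular}
For every $y$ we have
$\|g_y\ind_{\Reg^c}\|_\beta^\beta\le e^{-\Omega(\mu^7)}\,\Xi$.
\end{lemma}

\begin{proof}
Write $N=\pi_y+B$. Only vectors with $W(B)>0$ contribute to \eqref{eq:moment},
and the term of $N$ equals
\begin{equation}\label{eq:planted}
p^{\pi_y}\cdot p^BW(B)\cdot g_y(N)^{\beta-1}.
\end{equation}
The middle factor is the probability that independent paths from
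$(\vout_m,s,\dots,s)$ have counts $B$. We distinguish three cases.

\emph{Case 1: $B$ uses a rare edge.} By \eqref{eq:rare}, \eqref{eq:planted} and
$g_y\le1$, these terms sum to at most $2n\sigma\epsilon\,p^{\pi_y}$.

\emph{Case 2: $B$ uses no rare edge and traverses some strand at least twice.}
Fix such a strand. Take any tuple with counts $B$ and put $\pi_y$ in front of its
first path. At each of the $\rho$ states of the strand, the exit list now
consists of the rare edge followed by at least two copies of the slow edge. Swap
the first two entries at any subset of these states. The last entries do not
change, so by Lemma~\ref{lem:best} we obtain a sample with counts $N$. Both the
subset and the original tuple can be recovered from it. Hence
$W(N)\ge2^\rho W(B)$. By \eqref{eq:planted} these terms sum to at most
$2^{-(\beta-1)\rho}p^{\pi_y}$.

Cases 1 and 2 together give $e^{-\Omega(\mu^{21})}p^{\pi_y}$. The vector
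$N_0-\pi_y$ consists of $n-1$ edges of probability at least $1/(2n)$, of
$O(\mu^{13})$ edges of probability $1/2$, and of $O(\sigma)$ edges of probability
at least $1-\epsilon$. So
\[
\Xi/p^{\pi_y}\ge p^{N_0-\pi_y}/W_0^{\beta-1}\ge e^{-O(\mu^{13}\ln\mu)},
\]
and the two cases contribute at most $e^{-\Omega(\mu^{21})}\Xi$.

\emph{Case 3: $B$ uses no rare edge and traverses each strand at most once.}
The $n-1$ paths from $s$ must use all $n-1$ slow edges out of $s$, and the $n$
paths must use all $n$ edges into $\dagger$. Each strand is entered from $s$ or
ends in $\dagger$, so each strand is traversed exactly once. A chain state
therefore has one slow entry and one slow exit. It follows that the track edges
entering, inside and leaving a chain have a common count $k'$ in $B$. Let $k$ be
their count in $N$.

Each $\vin_a$ is entered once in $B$, so the numbers $k'$ at level $0$ sum to
$m$. In $B$, the set formed by the level-$l$ sites and loop $l$ is entered only
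from chains of level $l-1$ and left only towards chains of level $l$. So at every
level the numbers $k'$ of the $2m$ chains sum to $m$, and the numbers $k$ sum to
$2m$. If $k=1$ for all chains, balance at the sites and grid states shows that
$N$ is regular. For $N\notin\Reg$, some chain therefore has $k\ge2$. We bound the
three factors in \eqref{eq:moment} for such an $N$.

For $W(N)$, let all links be split. In one chain with $k\ge2$, let $v_1$ point
backward and $v_2,\dots,v_r$ forward, which has weight $k^{r-1}$. Let all other
chain states point backward, all grid states forward, and each $\vout_a$ into a
link. Each $\vin_a$ takes any used exit. A visited site takes its track edge if
that edge is used, and its loop edge otherwise. A loop cannot close, because the
grid states follow the spine. So the five steps in the proof of Lemma~\ref{lem:W}
show that these choices are exit forests. All weights are at least $1$, and we
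get
\[
W(N)\ge n!\,(\rho-1)^{2w}2^{r-1}=\frac{2^{r-1}}{4^m(r-1)^\chi}\,W_0 .
\]

For each of the $3\Lambda$ sites $u$ on loops, let $c_u$ be the count of the loop
edge that leaves $u$. We bound $W(B)$ by the number of all families of exit
lists. There are $(n-1)!$ lists at $s$ and two at $\vout_m$. A chain state has
$1+k'\le2^{k'}$ lists. A site $u$ on a loop, followed by a chain with count
$k'\le m$, has $\binom{k'+c_u}{k'}\le(1+c_u)^m$ lists. All other states have one.
Since the numbers $k'$ sum to $m(\Lambda+1)$,
\[
W(B)\le A\prod_u(1+c_u)^m .
\]

The chain states have $2r\chi$ exits in total, and each $\vin_a$ has two, both in
$N$ and in $N_0$. These exits all have probability $1/2$. The rare edges and the
exits from $s$, from the strands and from the states $\vout_a$ have the same
counts in $N$ and $N_0$. The sites contribute $2^{-3\Lambda}$ to $p^{N_0}$ and at
most $\prod_u2^{-c_u}$ to $p^N$. Hence
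\[
p^N\le p^{N_0}\,2^{3\Lambda}\prod_u2^{-c_u}.
\]

By balance, $B$ is determined by its exits from the $m$ states $\vin_a$ and by
the numbers $c_u$. So Case 3 contributes at most
\[
\Xi\,\Bigl(\frac{4^m(r-1)^\chi}{2^{r-1}}\Bigr)^{\beta-1}
2^m\Bigl(2\sum_{c\ge0}2^{-c}(1+c)^{\beta m}\Bigr)^{3\Lambda}.
\]
The series is $e^{O(\mu\ln\mu)}$. The whole expression is therefore at most
$\Xi\,e^{O(\mu^6\ln\mu)}2^{-(\beta-1)r}$, and $r=\mu^7$.
\end{proof}

\subsection{The Lower Bound}\label{app:key}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
By \eqref{eq:gap}, \eqref{eq:decomp} and Lemma~\ref{lem:regular} we can write
\[
\gamma^{1-\ell}U=\Delta\,g+F .
\]
Here $F$ collects the non-solutions on $\Reg$, all assignments outside $\Reg$,
and $\zeta$. Lemmas~\ref{lem:regular} and \ref{lem:irregular}, the bound
\eqref{eq:Mlower} and the triangle inequality give
\[
\frac{\|F\|_\beta}{M^{1/\beta}}
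\le2^{m+1-h}+2^m\kappa^{-\Gamma}e^{-\Omega(\mu^7)}+e^{-\Omega(\mu^{56})}
\le\frac14 .
\]
Since $\|g\|_\beta\le2M^{1/\beta}$ and $|\Delta|\ge1$,
\begin{equation}\label{eq:Unorm}
\gamma^{1-\ell}\|U\|_\beta\le3|\Delta|\,M^{1/\beta}.
\end{equation}

To draw from $\Q$, choose one loop uniformly in each group. Then draw a uniform
sample with the resulting good counts, using Lemma~\ref{lem:best}. No edge is
used twice. Put $\vartheta=A/W_1$ and $\theta=\vartheta M^{-1/\beta}$. By
Lemma~\ref{lem:W}, each good vector has $\Prob$-probability at least
\[
p^{N_0}\lambda^\Gamma W_1=d^{-\Gamma}M\vartheta^{-\beta}
=d^{-\Gamma}\theta^{-\beta}.
\]
Its $\Q$-probability is $d^{-\Gamma}$, and the conditional laws given $N$ agree.
So $\Q\le\theta^\beta\Prob$. In particular
$\E_\Q|F|\le\theta\|F\|_\beta\le\vartheta/4$. On good vectors
$g\ge\vartheta/2$, again by Lemma~\ref{lem:W}. Therefore
\[
\gamma^{1-\ell}\sgn(\Delta)\,\E_\Q[U]
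\ge\frac{|\Delta|\vartheta}{2}-\frac\vartheta4
\ge\frac{|\Delta|\vartheta}{4}>0 .
\]
Together with \eqref{eq:Unorm} this proves \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Proposition~\ref{prop:key} to a circuit with nonzero gap. Let $T$ be
unbiased near the transition probabilities of the resulting MRP, and let its risk
there be at most $C\ge1$ times that of $U$. These probabilities are computed by
the reduction, so they may be handed to $T$. As $|V|\le\|U\|_\beta$,
\[
\|T\|_\beta\le C^{1/\beta}\|U-V\|_\beta+|V|\le3C^{1/\beta}\|U\|_\beta .
\]
Lemma~\ref{lem:complete} gives $\E_\Q[T]=\E_\Q[U]$. By \eqref{eq:key} this mean
has the sign of $\Delta$, and
\[
\bigl(\E_\Q|T|^\beta\bigr)^{1/\beta}\le\theta\|T\|_\beta
\le36\,C^{1/\beta}\,\bigl|\E_\Q[T]\bigr| .
\]

Let $\beta'=\min(\beta,2)$. The inequality of \citet{BE65} states that
$\E|\sum_iX_i|^{\beta'}\le2\sum_i\E|X_i|^{\beta'}$ for independent centred
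variables and $1\le\beta'\le2$. Run $T$ on $k$ independent samples from $\Q$. By
this inequality and Markov's inequality, the average of the outputs fails to have
the sign of $\Delta$ with probability at most
\[
2k^{1-\beta'}\bigl(72\,C^{1/\beta}\bigr)^{\beta'}
\le2\cdot72^2\,C\,k^{1-\beta'} .
\]
For $k\ge(10^5C)^{1/(\beta'-1)}$ this is below $1/9$. If we stop the computation
at ten times the bound on its expected running time, the error probability stays
below $1/3$. So the sign of a nonzero gap can be found in time polynomial in the
size of the circuit, in $C$, and in the running time of $T$.

Deciding whether a circuit $\varphi(x)$ has positive gap is
$\mathsf{PP}$-complete, and $\mathsf P^{\mathsf{PP}}=\PsP$ \citep{G77,AB09}. Ties
are removed with two more inputs $z,z'$. The new circuit outputs $\varphi(x)$ if
$z=0$, and $z'\wedge(x\ne0)$ if $z=1$. The gap $\Delta$ of $\varphi$ is even, and
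the new gap is $2\Delta-2$. This is never zero, and it is positive exactly when
$\Delta>0$. Under the assumption of (a) we get $\mathsf{PP}\subseteq\BPP$, and
hence $\PsP=\BPP$.

For (b), a 3-CNF formula $\varphi$ in $v$ variables is satisfiable exactly when
$z\vee\varphi(x)$ has positive gap. The input length of $T$ and the number $n+D$
are bounded by a fixed power of $v$. For small enough $c$, the algorithm above
would decide 3-SAT in time $2^{o(v)}$.
\end{proof}

\subsection{Monte Carlo Estimation}

\begin{proof}[Proof of Theorem~\ref{th:mc}]
Put $G^{(\gamma)}=(\mathbf I-\gamma\mathbf P)^{-1}$ and $G=G^{(1)}$. Splitting a
path at its first visit to $i$ shows, for every $\gamma\in(0,1]$,
\begin{equation}\label{eq:3G}
G^{(\gamma)}_{ji}\le G^{(\gamma)}_{ii},\qquad
G^{(\gamma)}_{si}G^{(\gamma)}_{ij}\le G^{(\gamma)}_{ii}G^{(\gamma)}_{sj}.
\end{equation}
Let $(X_t)$ be the first path and $\delta_{ij}=R_{ij}+\gamma V_j-V_i$. Write
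$\delta_t=\delta_{X_tX_{t+1}}$, with $\delta_t=0$ after termination. Then
$Y-V=\sum_t\gamma^t\delta_t$ and $\sum_jp_{ij}\delta_{ij}=0$.

Suppose that $\sum_jp_{ij}f_{ij}=0$ for all $i$, and let
$Z=\sum_{i,j}N_{ij}f_{ij}$. Along each path, $Z$ adds up bounded martingale
differences, and the path lengths have exponential tails. Since $Z$ is a function
of $N$, orthogonality of the differences gives
\begin{equation}\label{eq:cov}
\E[(U-V)Z]=\E[(Y-V)Z]=\sum_{i,j}G^{(\gamma)}_{si}p_{ij}\delta_{ij}f_{ij},
\qquad
\E[Z^2]=n\sum_{i,j}G_{si}p_{ij}f_{ij}^2 .
\end{equation}

(a) Put $\eta_i=\sum_jp_{ij}|\delta_{ij}|$, $a_i=G^{(\gamma)}_{si}\eta_i$ and
$S=\sum_t\gamma^t|\delta_t|$. Then
$\E|\bar V-V|\le\E[S]=\sum_ia_i=:a$, and we may assume $a>0$. Choose $i$ with
$a_i\ge aG_{ii}/D$. In row $i$ let
$f_{ij}=\sgn\delta_{ij}-\sum_kp_{ik}\sgn\delta_{ik}$, and let $f$ vanish in the
other rows. Then $\E[(U-V)Z]=a_i$. The Cauchy--Schwarz inequality and
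$|U-V|\le\E[S\mid N]$ give
\begin{equation}\label{eq:cs}
a_i^2\le\E|U-V|\cdot\E[SZ^2].
\end{equation}

Let $K$ be the number of visits of the first path to $i$. This path contributes
at most $2K$ to $Z$ in absolute value. The contribution of the other paths is
independent of it, is centred, and has variance at most $(n-1)G_{ii}$. Hence
\[
\E[SZ^2]\le4\,\E[SK^2]+(n-1)G_{ii}\,a .
\]
Split $K=K_{\le t}+K_{>t}$ into the visits up to time $t$ and after it. Counting
ordered pairs of visits and using \eqref{eq:3G}, we get
$\E[K_{>t}^2\mid X_0,\dots,X_{t+1}]\le2G_{ii}^2$ and
\[
\sum_t\gamma^t\,\E\bigl[|\delta_t|K_{\le t}^2\bigr]
\le2\sum_jG^{(\gamma)}_{si}G^{(\gamma)}_{ii}G^{(\gamma)}_{ij}\eta_j
\le2G_{ii}^2\,a .
\]
As $K^2\le2K_{\le t}^2+2K_{>t}^2$, it follows that $\E[SK^2]\le8G_{ii}^2a$. Thus
$\E[SZ^2]\le(n+31)G_{ii}^2a$. Now \eqref{eq:cs} and the choice of $i$ give
$a\le(n+31)D^2\,\E|U-V|$.

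(b) Put $\sigma_i^2=\sum_jp_{ij}\delta_{ij}^2$ and take
$f_{ij}=\delta_{ij}G^{(\gamma)}_{si}/G_{si}$. By \eqref{eq:cov} and the
Cauchy--Schwarz inequality,
\[
\Var[U]\ge\frac1n\sum_i\frac{(G^{(\gamma)}_{si})^2}{G_{si}}\,\sigma_i^2,
\qquad\text{whereas}\qquad
\Var[\bar V]=\frac1n\sum_iG^{(\gamma^2)}_{si}\sigma_i^2
\le\frac1n\sum_iG^{(\gamma)}_{si}\sigma_i^2 .
\]
By \eqref{eq:3G} with $\gamma=1$,
$\sum_t(t+1)\Prob[X_t=i]=\sum_jG_{sj}G_{ji}\le DG_{si}$. Jensen's inequality for
the weights $\Prob[X_t=i]/G_{si}$ then gives
$G^{(\gamma)}_{si}\ge\gamma^DG_{si}$. This proves the first claim. The second
follows from $\Var[\bar V_k]=\Var[U]+(\Var[\bar V]-\Var[U])/k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[van Aardenne-Ehrenfest and de Bruijn(1951)]{AB51}
T.~van Aardenne-Ehrenfest and N.~G. de Bruijn.
Circuits and trees in oriented linear graphs.
\emph{Simon Stevin}, 28:203--217, 1951.

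\bibitem[Arora and Barak(2009)]{AB09}
S.~Arora and B.~Barak.
\emph{Computational Complexity: A Modern Approach}.
Cambridge University Press, 2009.

\bibitem[von Bahr and Esseen(1965)]{BE65}
B.~von Bahr and C.-G. Esseen.
Inequalities for the $r$th absolute moment of a sum of random variables,
$1\le r\le2$.
\emph{Annals of Mathematical Statistics}, 36:299--303, 1965.

\bibitem[Bang-Jensen and Yeo(2012)]{BY12}
J.~Bang-Jensen and A.~Yeo.
Arc-disjoint spanning sub(di)graphs in digraphs.
\emph{Theoretical Computer Science}, 438:48--54, 2012.

\bibitem[Blanc et~al.(2025)]{BKST25}
G.~Blanc, C.~Koch, C.~Strassle, and L.-Y. Tan.
Computational-statistical tradeoffs from NP-hardness.
arXiv:2507.13222, 2025.

\bibitem[Bradtke and Barto(1996)]{BB96}
S.~J. Bradtke and A.~G. Barto.
Linear least-squares algorithms for temporal difference learning.
\emph{Machine Learning}, 22:33--57, 1996.

\bibitem[Calvin et~al.(1999)]{CGN99}
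J.~M. Calvin, P.~W. Glynn, and M.~K. Nakayama.
On the small-sample optimality of multiple-regeneration estimators.
In \emph{Proceedings of the Winter Simulation Conference}, 1999.

\bibitem[Cheikhi and Russo(2023)]{CR23}
D.~Cheikhi and D.~Russo.
On the statistical benefits of temporal difference learning.
arXiv:2301.13289, 2023.

\bibitem[Cheng and Weare(2024)]{CW24}
X.~Cheng and J.~Weare.
The surprising efficiency of temporal difference learning for rare event
prediction. arXiv:2405.17638, 2024.

\bibitem[Gill(1977)]{G77}
J.~Gill.
Computational complexity of probabilistic Turing machines.
\emph{SIAM Journal on Computing}, 6:675--695, 1977.

\bibitem[Gr\"unew\"alder and Obermayer(2009)]{GO11}
S.~Gr\"unew\"alder and K.~Obermayer.
The optimal unbiased value estimator and its relation to LSTD, TD and MC.
arXiv:0908.3458, 2009. Journal version: \emph{Machine Learning}, 83:289--330, 2011.

\bibitem[Impagliazzo and Paturi(2001)]{IP01}
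R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62:367--375, 2001.

\bibitem[Kandel et~al.(1996)]{KMUW96}
D.~Kandel, Y.~Matias, R.~Unger, and P.~Winkler.
Shuffling biological sequences.
\emph{Discrete Applied Mathematics}, 71:171--185, 1996.

\bibitem[Montanari(2014)]{M15}
A.~Montanari.
Computational implications of reducing data to sufficient statistics.
arXiv:1409.3821, 2014.

\bibitem[Pananjady and Wainwright(2019)]{PW19}
A.~Pananjady and M.~J. Wainwright.
Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular
reinforcement learning. arXiv:1909.08749, 2019.

\bibitem[Schaefer(1978)]{S78}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proceedings of the ACM Symposium on Theory of Computing}, 1978.

\bibitem[Whittle(1955)]{W55}
P.~Whittle.
Some distribution and moment formulae for the Markov chain.
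\emph{Journal of the Royal Statistical Society, Series B}, 17:235--242, 1955.

\bibitem[Zhang et~al.(2014)]{ZWJ14}
Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan.
Lower bounds on the performance of polynomial-time algorithms for sparse linear
regression. In \emph{Proceedings of the Conference on Learning Theory}, 2014.

\end{thebibliography}

\end{document}
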